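# Revisiting the Bayes Optimality of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Suggala, Prasad, Nagarajan and Ravikumar proved that adversarial training costs no accuracy when the adversary must preserve the label assigned by a Bayes decision rule: every minimizer of the joint standard and adversarial risk is Bayes optimal. For the logistic loss, their argument uses two monotonicity lemmas and a case analysis of the adversary's best response, and it requires the conditional class probability to be bounded away from $1/2$. We give a proof that needs none of these. Truncating the margin from below at a level $c$ cannot increase the adversarial risk. It lowers the standard risk by at least $c\Delta/2-c^2/8$, where $\Delta$ is the excess classification error. Taking $c=2\Delta$ proves the theorem, together with a bound for approximate minimizers whose constant is sharp.

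## 1 Introduction

Accurate neural networks can be fooled by very small changes to their inputs (Szegedy et al., 2013). The usual defense is to train against the worst perturbation in a small ball (Madry et al., 2017), and this often lowers accuracy on clean data. Tsipras et al. (2018) argue that such a loss can be unavoidable. Suggala et al. (2019) trace the conflict to perturbations that change the true label. Their main result, Theorem 1 of that paper, says that once these perturbations are excluded, the minimizers of the adversarial training objective are Bayes optimal for both the $0/1$ and the logistic loss.

We briefly review the work closest to ours. In the absence of an adversary, Zhang (2004) and Bartlett et al. (2006) bound the excess classification error by the excess surrogate risk. For an adversary who may change the true label, Meunier et al. (2022) and Frank and Niles-Weed (2023) show that convex surrogates can be inconsistent, and Frank (2025) derives surrogate risk bounds from minimax theorems. These results concern other objectives. Bungert et al. (2021) interpret the adversarial penalty as a nonlocal total variation. For the theorem of Suggala et al., the only earlier proof we know is the original one.

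The difficulty lies in the logistic case. The objective couples the scores at nearby points, so it cannot be minimized one point at a time. Suggala et al. assume $|P(y=1\mid x)-\frac12|>\gamma$ and move every margin below $\xi=\log\frac{1+2\gamma}{1-2\gamma}$ a fraction $\tau\in(0,1)$ of the way towards $\xi$. They then show that the conditional joint risk increases at no point. This takes three derivative computations, separate cases for moved and unmoved points, and an argument locating the adversary's best response before and after the move.

**Contributions.** We keep their idea of raising small margins, but change the comparison in two ways.

- We truncate, which is the endpoint $\tau=1$ of their construction. This simply caps the loss, so the adversarial term is handled by one inequality between real numbers, and no best response has to be found.
- We ask the standard risk to improve only on average. The gain is linear in the truncation level and the cost is at most quadratic, so neither $\gamma$ nor the monotonicity of the conditional risk is needed.

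Both tools are classical. That truncation does not increase a total variation is standard in image analysis (see Chambolle et al., 2010). The split of the logistic loss into an even part and a linear part is also well known, and is studied systematically by Patrini et al. (2016). We verify what we use directly.

Section 4 states the theorem and Appendix A contains its entire proof. Sections 4.1 and 5 give two by-products, on which that proof does not depend.

## 2 Preliminaries

Let $(x,y)\in\mathbb R^d\times\{-1,1\}$ have distribution $P$. A classifier is a measurable score $f:\mathbb R^d\to\mathbb R$. It predicts $\operatorname{sign}f(x)$, where $\operatorname{sign}(0)=-1$. Its standard risk under a loss $\ell$ is $R(f)=\mathbb E[\ell(f(x),y)]$. The $0/1$ loss is $\ell(t,y)=\mathbb I(\operatorname{sign}t\ne y)$, and we write $R_{0-1}$ for its risk. The logistic loss is $\ell(t,y)=\phi(yt)$ with $\phi(z)=\log(1+e^{-z})$. We write $t_+=\max(t,0)$.

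A classifier is *Bayes optimal* if its prediction equals $\operatorname{sign}(2P(y=1\mid x)-1)$ almost everywhere. A *Bayes decision rule* is a Bayes optimal classifier with values in $\{-1,1\}$. Put
$$b(x)=|2P(y=1\mid x)-1|.$$
As in Suggala et al., we assume throughout that $b>0$ almost everywhere.

If $g$ is a Bayes decision rule, then $\mathbb E[y\mid x]=b(x)g(x)$ almost everywhere. Given $x$, the prediction $g(x)$ is wrong with probability $(1-b(x))/2$, and the opposite prediction is wrong with probability $(1+b(x))/2$. The excess classification error of $f$ is therefore
$$\Delta(f):=R_{0-1}(f)-R_{0-1}(g)=\mathbb E\big[b(x)\,\mathbb I(\operatorname{sign}f(x)\neq g(x))\big].\tag{1}$$
In particular, $f$ is Bayes optimal if and only if $\Delta(f)=0$.

## 3 Adversarial Risk

We use the definition of Suggala et al. Fix a norm, a radius $\epsilon\ge0$ and a measurable base classifier $g:\mathbb R^d\to\{-1,1\}$. The adversary may move $x$ to any point of
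$$N(x)=\{x':\ \|x'-x\|\le\epsilon,\ g(x')=g(x)\}.$$

**Definition 1 (Adversarial Risk).** The adversarial risk of $f$ relative to $g$ is
$$R_{\mathrm{adv}}(f)=\mathbb E\Big[\sup_{x'\in N(x)}\ell(f(x'),g(x))-\ell(f(x),g(x))\Big].$$

The integrand is nonnegative because $x\in N(x)$. We do not assume that the supremum is attained. For Borel $f$ and $g$, the superlevel sets of the integrand are projections of Borel sets, so it is measurable for the completion of $P$. Under a broader notion of measurable function, one may read the expectation as an outer expectation. The proofs are unchanged, since they only compare adversarial integrands pointwise.

For $\lambda\ge0$, the adversarial training objective and its optimal value are
$$J(f)=R(f)+\lambda R_{\mathrm{adv}}(f),\qquad J^*=\inf_{f\text{ measurable}}J(f).\tag{2}$$
Note that $0\le J^*\le J(0)<\infty$.

## 4 Bayes Decision Rule as Base Classifier

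We now state the main result.

**Theorem 1.** *Let $g$ be any Bayes decision rule, and let $\epsilon,\lambda\ge0$. Every measurable $f$ satisfies the following.*

1. (**$0/1$ loss**). $\ \Delta(f)\le J(f)-J^*$.
2. (**Logistic loss**). $\ \frac12\Delta(f)^2\le J(f)-J^*$.

*Hence, for either loss, every minimizer of $J$ over all measurable functions is Bayes optimal.*

The last sentence contains both parts of Theorem 1 of Suggala et al., and it drops their hypothesis $|P(y=1\mid x)-\frac12|>\gamma$ from the logistic part. The inequalities also apply when no minimizer exists. They show that the classification error of any minimizing sequence tends to the Bayes risk.

For $\lambda=0$, the second inequality is the familiar bound for logistic regression (Zhang, 2004). Its constant is the best possible for every $\lambda$ and $\epsilon$. To see this, take $P(y=1\mid x)\equiv\frac{1+\beta}2$ with $0<\beta<1$, and take $g\equiv1$ and $f\equiv0$, so that $\Delta(f)=\beta$. The constant score $\log\frac{1+\beta}{1-\beta}$ minimizes $R$ and has zero adversarial risk. Thus, as $\beta\to0$,
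$$J(f)-J^*=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta)=\tfrac12\beta^2+O(\beta^4).$$

### 4.1 Other Convex Surrogates

The same argument covers other margin losses, including the hinge and exponential losses.

**Theorem 2.** *In the setting of Theorem 1, let $\ell(t,y)=\phi(yt)$ for a convex, nonincreasing $\phi:\mathbb R\to[0,\infty)$. For $\theta\in[0,1]$ put*
$$\psi(\theta)=\phi(0)-\inf_{c\ge0}\Big[\tfrac{1+\theta}2\phi(c)+\tfrac{1-\theta}2\phi(-c)\Big].$$
*Then $\psi(\Delta(f))\le J(f)-J^*$ for every measurable $f$. If $\phi'(0)$ exists and is negative, every minimizer of $J$ is Bayes optimal.*

The function $\psi$ is the transform of Bartlett et al. (2006), who prove the case $\lambda=0$. For these losses, their bound is thus unaffected by the adversarial term.

## 5 Unconstrained Definitions of Adversarial Risk

Suggala et al. also study two risks in which the adversary may use the whole ball:
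$$H_{\mathrm{adv}}(f)=\mathbb E\Big[\sup_{\|x'-x\|\le\epsilon}\ell(f(x'),g(x))-\ell(f(x),g(x))\Big],$$
$$G_{\mathrm{adv}}(f)=\mathbb E\Big[\sup_{\|x'-x\|\le\epsilon}\ell(f(x'),y)-\ell(f(x),y)\Big].$$
Under their margin condition, truncation handles these as well.

**Theorem 3.** *Suppose that, for almost every $x$, the Bayes decision rule $g$ is constant on the closed ball of radius $\epsilon$ around $x$. Then Theorem 1 remains true when $R_{\mathrm{adv}}$ in (2) is replaced by $H_{\mathrm{adv}}$ or by $G_{\mathrm{adv}}$.*

This recovers Theorems 2 and 3 of their paper, again without the hypothesis involving $\gamma$.

## 6 Summary and Future Work

The Bayes optimality of adversarial training with a label-preserving adversary follows from one comparison, between a classifier and its truncation. That comparison also removes a noise assumption and controls approximate minimizers.

The truncated classifier is built from $g$, so it need not belong to a restricted hypothesis class. It would be useful to have versions of Theorem 1 for classes that are only approximately closed under truncation, and for base classifiers that are only approximately Bayes optimal.

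## Appendix A: Proof of Theorem 1

**$0/1$ loss.** Since $g$ is constant on each $N(x)$, we have $R_{\mathrm{adv}}(g)=0$, and so $J^*\le R_{0-1}(g)$. Also $J(f)\ge R_{0-1}(f)$. Subtracting gives $J(f)-J^*\ge\Delta(f)$.

**Logistic loss.** Let $m=gf$ be the margin of $f$ relative to $g$. For $c\ge0$, define the measurable classifier
$$f_c=g\cdot\max(m,c),$$
whose margin is $\max(m,c)$.

*Adversarial risk.* Let $u=\phi(m)$. Since $g$ is constant on $N(x)$ and $x\in N(x)$,
$$R_{\mathrm{adv}}(f)=\mathbb E\Big[\sup_{x'\in N(x)}\big(u(x')-u(x)\big)_+\Big].$$
As $\phi$ is decreasing, passing from $f$ to $f_c$ replaces $u$ by $\min(u,\phi(c))$. For all real $s,t,k$ we have $\min(s,k)-\min(t,k)\le(s-t)_+$. Hence
$$R_{\mathrm{adv}}(f_c)\le R_{\mathrm{adv}}(f).\tag{3}$$

*Standard risk.* From $\phi(z)=\log(2\cosh\frac z2)-\frac z2$ and $\mathbb E[y\mid x]=bg$, we get
$$R(f)=\mathbb E\Big[\log\Big(2\cosh\frac m2\Big)-\frac{bm}2\Big].$$
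Replace $m$ by $\max(m,c)$. The first term either stays the same or becomes $\log(2\cosh\frac c2)$. Since $1\le\cosh s\le e^{s^2/2}$, it grows by at most $c^2/8$. For the second term, the margin never decreases, and it grows by at least $c$ wherever $\operatorname{sign}f\ne g$, because $m\le0$ there. By (1),
$$R(f_c)\le R(f)+\frac{c^2}8-\frac c2\,\Delta(f).\tag{4}$$

Taking $c=2\Delta(f)$ in (3) and (4) gives
$$J^*\le J(f_c)\le J(f)-\tfrac12\Delta(f)^2.$$

For either loss, a minimizer has $J(f)=J^*<\infty$. It therefore has $\Delta(f)=0$ and is Bayes optimal. $\qquad\blacksquare$

## Appendix B: Proof of Theorem 2

Define $m$ and $f_c$ as in Appendix A. Inequality (3) still holds, since it only requires $\phi$ to be nonincreasing. Write $\phi=A-B$, where
$$A(z)=\tfrac12\big(\phi(-z)+\phi(z)\big),\qquad B(z)=\tfrac12\big(\phi(-z)-\phi(z)\big).$$
The function $A$ is even, and $A\ge\phi(0)$ by convexity. The function $B$ is odd and nondecreasing. It follows that $R(f)=\mathbb E[A(m)-bB(m)]$.

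Truncation raises $A(m)$ by at most $A(c)-\phi(0)$. It never lowers $B(m)$, and it raises $B(m)$ by at least $B(c)$ where $m\le0$. With $\theta=\Delta(f)$, we obtain
$$J^*\le J(f)-\phi(0)+A(c)-\theta B(c)=J(f)-\phi(0)+\Big[\tfrac{1+\theta}2\phi(c)+\tfrac{1-\theta}2\phi(-c)\Big].$$
Taking the infimum over $c\ge0$ proves the inequality.

If $\phi'(0)<0$, the bracket has value $\phi(0)$ and derivative $\theta\phi'(0)$ at $c=0$. Hence $\psi(\theta)>0$ for every $\theta>0$, and a minimizer must have $\Delta(f)=0$. $\qquad\blacksquare$

## Appendix C: Proof of Theorem 3

For almost every $x$, the set $N(x)$ is the whole ball, so $H_{\mathrm{adv}}=R_{\mathrm{adv}}$.

Appendix A uses three properties of the adversarial risk: it is nonnegative, it vanishes at $g$ for the $0/1$ loss, and it satisfies (3) for the logistic loss. For $G_{\mathrm{adv}}$, the first holds because the ball contains $x$, and the second holds because $g$ is constant on almost every ball.

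For the third, fix $x$ such that $g$ is constant on its ball, fix $y$, and let $v(x')=\phi(yf(x'))$ on that ball. Passing to $f_c$ replaces $v$ by $\min(v,\phi(c))$ if $y=g(x)$, and by $\max(v,\phi(-c))$ if $y=-g(x)$. Both operations are nondecreasing and $1$-Lipschitz, so neither increases $(v(x')-v(x))_+$. Taking the supremum over $x'$ and then the expectation gives $G_{\mathrm{adv}}(f_c)\le G_{\mathrm{adv}}(f)$. $\qquad\blacksquare$
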